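# The Word-Level Step Size Decides Which Topics Stochastic Collapsed Variational Inference Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SCVB0 algorithm scales collapsed variational inference for latent Dirichlet allocation (LDA) by making two approximations. It drops the subtraction of a token's own count, and it replaces document counts by word-level running averages. We ask what these approximations do to the topics when documents are long and plentiful. Neither is negligible. We show that the noise in the running average puts the dropped term back, with weight $n\bar\rho/2$, where $n$ is the document length and $\bar\rho$ is the mean word-level step size. This leads to a sharp criterion for local consistency without anchor words. If each document's counts are allowed to converge, SCVB0 is inconsistent for all positive, linearly independent topics. A single pass with steps of order $t^{-\kappa}$, $\kappa<1/2$, is instead locally consistent for all hyper-parameters, under an explicit sign condition. Topics drawn from the LDA prior on a large vocabulary satisfy this condition with high probability. For two topics the condition always holds, and the result extends to the published exponent $\kappa=0.9$.

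## 1 Introduction

Topic models such as LDA [5] are often fitted so that people can read the topics, and for this purpose a good fit to the data is not enough. When every word has positive probability in every topic, the simplex spanned by the true topics can be enlarged without changing the fit to any document. An algorithm has to choose among these simplices. In documents of length $n$, terms of relative size $1/n$ in its updates can make the choice.

The stochastic collapsed variational algorithm of Foulds et al. [10], SCVB0, alters terms of just this size. Its batch ancestor CVB0 [2, 18] removes each token's own contribution from the counts before updating that token. SCVB0 omits the removal, on the grounds that it hardly matters for long documents. It also estimates a document's counts by a running average over words. The convergence analysis in [10] sends the step size of this average to zero and identifies the limit with MAP estimation. On a large corpus, however, a document is read only once or twice, so this limit is never approached.

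In this work we ask whether the word-level step size affects which topics are learned. We find that the prior term in the update pushes the topics apart, and that the omitted self-count would have pulled them together. Word-level noise pulls them together by the same formula. We then determine when the algorithm converges to the true topics from a fixed neighborhood of them. For typical topics, the cheap one-pass algorithm is consistent, although the MAP estimator that it approximates is not.

## 2 Background

Fix $K\ge2$ topics and a vocabulary of $W$ words. Vectors are rows. The true topics are the rows $\phi_k^*$ of a stochastic matrix $\Phi^*$ with positive entries and rank $K$. Each document draws proportions $\theta^*\sim\mu$, and then $n$ independent words from $p^*=\theta^*\Phi^*$. We assume only that $\mu$ has the whole simplex as its support and gives no mass to the boundary. LDA is the case of a Dirichlet $\mu$.

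The algorithm's hyper-parameters $\alpha,\eta>0$ are fixed and need not match the data. The letters $c,C$ denote positive constants that do not depend on $n$.

### 2.1 CVB0 and SCVB0

CVB0 keeps a distribution $\gamma_{ij}$ over topics for token $i$ of document $j$. Summing these by document, by word and over the corpus gives counts $N^\Theta$, $N^\Phi$ and $N^Z$. For a token of word $w$, the fixed-point equation is

$$\gamma_{ijk}\propto\frac{N^\Phi_{wk}-\gamma_{ijk}+\eta}{N^Z_k-\gamma_{ijk}+W\eta}\,\bigl(N^\Theta_{jk}-\gamma_{ijk}+\alpha\bigr).\tag{1}$$

SCVB0 omits the three subtractions. To write it in normalized form, let $\Phi$ be the current topics and put

$$\theta=\frac{N^\Theta_j+\alpha}{n+K\alpha},\qquad \varepsilon=\frac{\alpha}{n+K\alpha},\qquad a_k(\theta,w)=\frac{\phi_{kw}}{(\theta\Phi)_w}.$$

A document starts from uniform $\theta$. On reading token $w_t$, the algorithm computes

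$$\gamma_{tk}=\theta_{t-1,k}\,a_k(\theta_{t-1},w_t),\qquad \theta_t=(1-\rho_t)\theta_{t-1}+\rho_t\bigl((1-K\varepsilon)\gamma_t+\varepsilon\mathbf 1\bigr).\tag{2}$$

After an optional burn-in, it records $T$ such steps in $\hat H_{kw}=T^{-1}\sum_t\gamma_{tk}1\{w_t=w\}$.

Let $S_{kw}=(N^\Phi_{wk}+\eta)/(nD)$, where $D$ is the nominal number of documents. Then $\phi_{kw}=S_{kw}/S_k$, with $S_k=\sum_wS_{kw}$. The topic update after document $j$ is

$$S:=S+\rho^\Phi_j\bigl(\hat H+\eta/(nD)-S\bigr),\qquad 0<\rho_j^\Phi\le1.\tag{3}$$

We study (2) and (3) on an unending stream of fresh documents. The parameter $D$ only scales the smoothing, and we let $D\to\infty$ with $n$ at any rate.

### 2.2 Word-Level Schedules

We consider four ways to process a document.

- **(S0) Converged counts.** All $n$ tokens are recorded with $\theta$ held at the fixed point of the token-averaged update (2). This is the MAP limit of [10]. We set $\bar\rho=0$.
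- **(S1) Resampling.** After any fixed amount of burn-in, $T$ tokens are drawn from the document with replacement.
- **(S2) A shuffled pass.** After any fixed amount of burn-in, the $T=n$ tokens are read in a fresh random order.
- **(S3) One pass with fast decay.** There is no burn-in, $T=n$, and $\rho_t=s/(\tau+t)^\kappa\le 1$, with fixed $s>0$, $\tau\ge0$ and $\kappa\in(1/2,1)$.

Let $1\ge\rho_1\ge\dots\ge\rho_T>0$ be the recorded step sizes and $\bar\rho$ their mean. In (S1) and (S2), these and the burn-in may depend on $n$. We assume that

$$n\bar\rho\to\lambda\in[0,\infty].$$

Set $\sigma=1/n$ if $\lambda<\infty$, and $\sigma=\bar\rho$ if $\lambda=\infty$. In (S1) and (S2) we also assume

$$\frac{\log n}{T\rho_T}+\frac{(\log n)^2}{T}\sum_t\rho_t^2=o(\sigma).\tag{4}$$

For example, (4) holds in (S2) for the schedule $s/(\tau+t)^\kappa$ with $0<\kappa<1/2$ and a bounded number of burn-in passes. In that case $\lambda=\infty$. It also holds in (S1) with $\rho_t=\lambda/n$ and $T\ge n^3$. The schedule $(10+t)^{-0.9}$ of [10] is of type (S3).

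## 3 The Drift of the Topics

Let $H(\Phi)=E\hat H$ and $H_k=\sum_wH_{kw}$. The mean dynamics of (3) are

$$\dot S=H(\Phi)+\eta/(nD)-S.\tag{5}$$

In terms of the topics,

$$S_k\dot\phi_{kw}=\phi_{kw}R_{kw}+O(1/(nD)),\qquad R_{kw}=H_{kw}/\phi_{kw}-H_k.\tag{6}$$

The directions that the fit to the data cannot resolve are those that move one topic toward another. We therefore define

$$F_{kl}=\sum_wR_{kw}\phi_{lw}=E\,\frac1T\sum_t\theta_{t-1,k}\,(a_l-a_k)(\theta_{t-1},w_t).$$

Note that $F_{kk}=0$. Apart from the smoothing term, $F_{kl}/S_k$ is the Fisher inner product of $\dot\phi_k$ with $\phi_l-\phi_k$. It is positive when topic $k$ is drawn toward topic $l$. Define also

$$B_{kl}(\theta,\Phi)=\theta_k\sum_w\frac{\phi_{lw}(\phi_{lw}-\phi_{kw})}{(\theta\Phi)_w}.$$

**Theorem 3.1.** *Let $\Phi$ be positive topics that strictly enclose the true ones, so that $\Phi^*=M\Phi$ with $M$ entrywise positive. Put $\theta=\theta^*M$. Under each of (S0)–(S3), as $n\to\infty$,*

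$$nF_{kl}=\alpha\Bigl(1-E\frac{\theta_k}{\theta_l}\Bigr)+\frac{n\bar\rho}{2}\,E\,B_{kl}(\theta,\Phi)+o(1+n\bar\rho).\tag{7}$$

The proof is in Appendix A.

The two terms of (7) compete. The prior terms for $(k,l)$ and $(l,k)$ add up to $-\alpha E[(\theta_k-\theta_l)^2/(\theta_k\theta_l)]<0$, so the prior repels topics. The noise terms satisfy $\sum_kB_{kl}=\chi^2(\phi_l\,\|\,\theta\Phi)>0$, so their net effect is attraction.

The attraction arises because (2) is multiplicative. Noise lowers $\log\theta_l$ on average, so in equilibrium the likelihood ratio $a_l$ must on average be larger than it would be without noise. The topic update reads this excess as evidence that the other topics should resemble topic $l$ more closely.

## 4 An Alternative Perspective: The Missing Self-Count

We now compute the same drift for CVB0. The two topic-level subtractions in (1) have relative size $O(1/(nD))$, and we leave them out. The equations for one document are then

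$$\gamma_{ik}\propto\phi_{kw_i}(A_k-\gamma_{ik}),\qquad A_k=\alpha+\sum_i\gamma_{ik}.\tag{8}$$

**Proposition 4.1.** *If $\hat H$ is computed from any solution of (8), then (7) holds with $n\bar\rho/2$ replaced by $1$ and with error $o(1)$.*

*Proof.* Put $\theta^A=A/(n+K\alpha)$. The normalizer in (8) is $Z_i=(A\Phi)_{w_i}+O(1)$, so

$$\gamma_{ik}=\frac{A_k\phi_{kw_i}}{Z_i+\phi_{kw_i}}=\theta^A_k\,a_k(\theta^A,w_i)\bigl(1+O(1/n)\bigr).$$

Summing over $i$ gives $d^p(\theta^A)=O(1/n)$, in the notation of Appendix A. By (9) and (10) there, $\theta^A=\theta^*M+o(1)$, outside an event of probability smaller than any power of $1/n$.

By (8), $\gamma_{ik}\phi_{lw_i}/\phi_{kw_i}=\gamma_{il}(A_k-\gamma_{ik})/(A_l-\gamma_{il})$. The document's contribution to $nF_{kl}$ is therefore exactly

$$\sum_i\gamma_{il}\frac{A_k-\gamma_{ik}}{A_l-\gamma_{il}}-(A_k-\alpha)=\alpha\Bigl(1-\frac{A_k}{A_l}\Bigr)+\sum_i\frac{\gamma_{il}(A_k\gamma_{il}-A_l\gamma_{ik})}{A_l(A_l-\gamma_{il})}.$$

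The last sum is $n^{-1}\sum_i\theta^A_ka_l(a_l-a_k)+O(1/n)=B_{kl}+o(1)$. On the exceptional event the contribution is $O(n)$. ∎

Thus, in the directions that select the topics, SCVB0 behaves like CVB0 with its self-count multiplied by $n\bar\rho/2$. At $\bar\rho=2/n$ the two approximations cancel to leading order. With one pass and steps of order $t^{-\kappa}$, the multiplier has order $n^{1-\kappa}$ and eventually outweighs the prior.

## 5 Convergence Analysis

Theorem 3.1 does not apply at $\Phi^*$, where documents reach the faces of the fitted simplex. Nevertheless, the sign of (7) at $\Phi^*$ decides consistency. For $k\ne l$ let

$$b_{kl}=E\,B_{kl}(\theta^*,\Phi^*),\qquad \omega_{kl}=E\frac{\theta^*_k}{\theta^*_l}-1\in(-1,\infty],$$

$$G_{kl}=\begin{cases}\lambda b_{kl}/2-\alpha\omega_{kl},&\lambda<\infty,\\ b_{kl}/2,&\lambda=\infty.\end{cases}$$

Let $\pi=E\theta^*$ and $S^*=\operatorname{diag}(\pi)\Phi^*$.

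**Theorem 5.1.** *Assume (S0), (S1) or (S2), or assume (S3) with $K=2$. Let $\sum_j\rho^\Phi_j=\infty$ and $\varsigma:=\sum_j(\rho_j^\Phi)^2<\infty$. Write $\Phi^{(j)}$ for the topics after $j$ documents.*

*(i) Suppose that $G_{kl}>0$ for all $k\ne l$. There is $r>0$ such that, for every $\delta>0$ and all $n\ge n_0(\delta)$, the following holds. If $|S^{(0)}-S^*|\le r$ and $\varsigma\le\varsigma_0(n,\delta)$, where $\varsigma_0(n,\delta)>0$, then with probability at least $1-\delta$,*

$$\limsup_j|\Phi^{(j)}-\Phi^*|\le\delta.$$

*(ii) Suppose that $G_{kl}<0$ for some $k\ne l$. There is $r>0$ such that, for all large $n$ and every initialization, almost surely*

$$\limsup_j|\Phi^{(j)}-\Phi^*|\ge r.$$

We call the algorithm *locally consistent* in case (i) and *inconsistent* in case (ii). The radius $r$ depends on neither $n$ nor $\delta$. By symmetry, (ii) applies equally to each relabeling of the true topics.

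*Proof.* In Appendix B we show that $H_k=\pi_k+O(|\Phi-\Phi^*|)+o(1)$. We also construct a radius $r_0$ and Lipschitz functions $\mathcal V$ and $\Psi$, all independent of $n$, with these properties for large $n$.

- In case (i), $c|S-S^*|\le\mathcal V\le C|S-S^*|$. For each fixed $\delta'>0$, $\mathcal V$ decreases along (5) at rate at least $c\sigma$ wherever $\delta'\le\mathcal V\le r_0$.
- In case (ii), $\Psi$ increases along (5) at rate at least $c\sigma$ wherever $|S-S^*|\le r_0$.

The rest is the ODE method [6]. Fix $n$. The map $H$ is smooth near $\Phi^*$. It is a rational function in (S1)–(S3), and the implicit function theorem applies in (S0). The martingale $\sum_j\rho_j^\Phi(\hat H-H)$ has variance at most $C\varsigma$. So it converges almost surely, and by Doob's inequality it stays below $\varsigma^{1/4}$ in norm with probability at least $1-C\varsigma^{1/2}$.

Divide the run into stretches on which the steps $\rho_j^\Phi$ add up to between 1 and 2. On the event just described, Gronwall's inequality keeps each stretch near $S^*$ within $C_n\varsigma^{1/4}$ of the solution of (5) with the same starting point. In case (i), a stretch therefore takes $\mathcal V$ to at most $\max(\mathcal V-c\sigma,\delta')+C_n\varsigma^{1/4}$. For small $\varsigma$, a run that starts with $\mathcal V\le r_0/2$ stays below $r_0$, and eventually stays below $2\delta'$. This proves (i).

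For (ii), suppose that eventually $|\Phi^{(j)}-\Phi^*|<r$. Since the martingale converges, the row sums $S_k$ eventually lie within $Cr+o(1)$ of $\pi_k$. For small $r$ and large $n$, the iterates then remain within $r_0/2$ of $S^*$. The tracking errors tend to zero, so $\Psi$ gains at least $c\sigma/2$ on every late stretch. This is impossible, because $\Psi$ is bounded there. ∎

## 6 Examples

### 6.1 Small Steps

Since $\omega_{kl}+\omega_{lk}>0$, some $G_{kl}$ is negative when $\lambda=0$. Hence the MAP limit is inconsistent for every $\Phi^*$, $\mu$, $\alpha$ and $\eta$ in our setting, even when it is started at the truth.

Now let $\mu$ be symmetric Dirichlet with parameter $\beta$, and suppose that $b_{\min}=\min_{k\ne l}b_{kl}>0$. If $\beta\le1$, then $\omega_{kl}=\infty$, and local consistency holds exactly when $\lambda=\infty$. If $\beta>1$, then $\omega_{kl}=1/(\beta-1)$, and there is a finite threshold

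$$\lambda_c=\frac{2\alpha}{(\beta-1)\,b_{\min}}.$$

The algorithm is locally consistent for $\lambda>\lambda_c$ and inconsistent for $\lambda<\lambda_c$.

### 6.2 Large Steps

When $\lambda=\infty$, the hyper-parameters drop out and only the signs of the $b_{kl}$ matter.

**Proposition 6.1.** *All $b_{kl}$ with $k\neq l$ are positive in each of these cases:*

1. *$K=2$.*
2. *$\mu$ is symmetric Dirichlet with $\beta<\beta_0(\Phi^*)$, for some $\beta_0(\Phi^*)>0$.*
3. *With probability tending to one as $W\to\infty$, when $\mu$ is exchangeable and the topics are independent draws from a symmetric Dirichlet distribution with fixed parameter $\eta^*$.*

*For every $K\ge3$ and every $\mu$, there is also a nonempty open set of $\Phi^*$ on which $b_{12}<0$.*

*Proof.* Write $q=\theta\Phi$. Since $\phi_l-\phi_k$ sums to zero,

$$B_{kl}=\theta_k\sum_w(\phi_{lw}-q_w)(\phi_{lw}-\phi_{kw})/q_w.$$

In case 1, $\phi_l-q=\theta_k(\phi_l-\phi_k)$, so this is positive. In case 2, $\mu$ tends to the uniform law on the vertices as $\beta\to0$, so $b_{kl}\to\chi^2(\phi^*_l\|\phi^*_k)/K>0$.

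In case 3, represent the topics as normalized independent Gamma variables, and let $X\in\mathbb R^K$ be those for one word. The normalizers are $W\eta^*(1+o(1))$. Apply the law of large numbers separately to the two nonnegative sums in the definition of $B_{kl}$. This gives

$$\eta^*b_{kl}\to E\frac{\theta^*_kX_l^2}{\theta^*\!\cdot X}-E\frac{\theta^*_kX_kX_l}{\theta^*\!\cdot X},$$

where the subtracted term is at most $\eta^*$. The limit is the same for all $k\ne l$. Its sum over $k\neq l$ equals $E[(X_l-\theta^*\!\cdot X)^2/(\theta^*\!\cdot X)]\in(0,\infty]$.

For the last claim, take $\phi_3=\dots=\phi_K\ne\phi_2$ and $\phi_1=\phi_2+x(\phi_2-\phi_3)$. Then

$$B_{12}=-x\theta_1(\theta_3+\dots+\theta_K-x\theta_1)\sum_w(\phi_{2w}-\phi_{3w})^2/q_w.$$

This has negative mean for small $x>0$, and the sign survives a perturbation to rank $K$. ∎

In particular, with two topics, one-pass SCVB0 with $\rho_t=(10+t)^{-0.9}$ is locally consistent for all $\Phi^*$, $\mu$, $\alpha$ and $\eta$ in our setting.

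## 7 Discussion / Related Work

Asuncion et al. [2] observed that the standard LDA updates differ mainly by small offsets to the counts. Sato and Nakagawa [15] interpreted CVB0 through $\alpha$-divergences, and Taddy [17] studied joint MAP estimation. The closest precedent for our negative result is due to Minka and Lafferty [14]. They argued, and showed on examples, that maximizing over document proportions favors extreme topics. Theorem 5.1 proves a form of this for long documents and identifies how much noise reverses it.

Ghorbani et al. [11] found an instability of naive mean field in a high-dimensional topic model. Zhong et al. [19] determined when full and collapsed mean field approximate the LDA posterior to $o(1)$ KL divergence per token, with the topics known. The effects studied here are themselves $o(1)$ per token, so that criterion does not detect them. Awasthi and Risteski [3] proved that variational updates recover topics under sparsity and separation assumptions. To our knowledge, Theorem 5.1 is the first consistency result for SCVB0.

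Other estimators recover topics without anchor words. Moment methods [1] use the Dirichlet form of $\mu$. Jang and Hero [12] minimize the volume of the topic simplex. Chen et al. [7] show that an integrated likelihood does so implicitly, and they prove error rates for its global maximizer. Our guarantee is local and has no rate, but it concerns the iterates of an existing streaming algorithm. That algorithm neither integrates over $\theta$ nor penalizes volume, and its nominal objective prefers the wrong topics.

The idea that noise causes a drift along a set of equally good fits comes from work on stochastic gradient descent by Blanc et al. [4] and Li et al. [13]. Those analyses work near a smooth set of minimizers. Here the noise belongs to an inner loop, so its effect persists as $\rho^\Phi_j\to0$, and the true topics lie at a corner of the set of exact fits. Our treatment of the corner borrows the idea of a homogeneous Lyapunov function for reflected dynamics from Dupuis and Williams [9]. The recursion (2) with $\alpha=0$ is the quasi-Bayes procedure of Smith and Makov [16].

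## 8 Conclusions

The word-level step size of SCVB0 is a statistical parameter. It restores the self-count that the algorithm discards, and its size relative to $\alpha/n$ decides whether the true topics attract the iterates.

Several cases remain open. We keep $K$ and $W$ fixed, and we do not treat clumping or the borderline case $\min G_{kl}=0$. For a bounded number of passes with $\kappa>1/2$, we prove the drift formula only without burn-in, and consistency only when also $K=2$. The exponent $\kappa=1/2$ is not treated. The precise configuration of the experiments in [10] is therefore not covered.

## References

[1] A. Anandkumar, D. Foster, D. Hsu, S. Kakade, and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. *NIPS*, 2012.

[2] A. Asuncion, M. Welling, P. Smyth, and Y. W. Teh. On smoothing and inference for topic models. *UAI*, 2009.

[3] P. Awasthi and A. Risteski. On some provably correct cases of variational inference for topic models. arXiv:1503.06567.

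[4] G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

[5] D. Blei, A. Ng, and M. Jordan. Latent Dirichlet allocation. *JMLR*, 3, 2003.

[6] V. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

[7] Y. Chen, S. He, Y. Yang, and F. Liang. Learning topic models: identifiability and finite-sample analysis. arXiv:2110.04232.

[8] K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.*, 25, 1954.

[9] P. Dupuis and R. Williams. Lyapunov functions for semimartingale reflecting Brownian motions. *Ann. Probab.*, 22, 1994.

[10] J. Foulds, L. Boyles, C. DuBois, P. Smyth, and M. Welling. Stochastic collapsed variational Bayesian inference for latent Dirichlet allocation. arXiv:1305.2452.

[11] B. Ghorbani, H. Javadi, and A. Montanari. An instability in variational inference for topic models. arXiv:1802.00568.

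[12] B. Jang and A. Hero. Minimum volume topic modeling. arXiv:1904.02064.

[13] Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914.

[14] T. Minka and J. Lafferty. Expectation-propagation for the generative aspect model. *UAI*, 2002.

[15] I. Sato and H. Nakagawa. Rethinking collapsed variational Bayes inference for LDA. *ICML*, 2012.

[16] A. F. M. Smith and U. E. Makov. A quasi-Bayes sequential procedure for mixtures. *JRSS B*, 40, 1978.

[17] M. Taddy. On estimation and selection for topic models. arXiv:1109.4518.

[18] Y. W. Teh, D. Newman, and M. Welling. A collapsed variational Bayesian inference algorithm for latent Dirichlet allocation. *NIPS*, 2006.

[19] C. Zhong, S. Mukherjee, and B. Sen. Variational inference for latent variable models in high dimensions. arXiv:2506.01893.

## Appendix A: Derivation of the Drift

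In (S0)–(S2) we condition on the document and let $p$ be its empirical word distribution. We discard documents with $|p-p^*|>n^{-1/3}$. Their probability is smaller than any power of $1/n$, and their contributions to $R$ are bounded. In (S3) we condition only on $\theta^*$ and set $p=p^*$, so that the tokens are independent draws from $p$. All estimates are uniform over compact sets of positive $p$ and positive rank-$K$ matrices $\Phi$.

Put

$$g=(1-K\varepsilon)a-\mathbf 1,\qquad \nu_l=\varepsilon/\theta_l,\qquad d=g+\nu.$$

The update (2) reads $\theta'_l=\theta_l(1+\rho d_l)$. We have $\theta_l\ge\varepsilon$, $\theta\cdot d=0$, $|d|\le C$ and $1+\rho d_l\ge c$.

A superscript $p$ denotes an average over $w\sim p$. The Jacobian of $a^p$ is minus the uniformly positive definite matrix $((a_ka_l)^p)_{kl}$. So $g^p$ and $d^p$ are gradients of strongly concave functions, and both satisfy

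$$-(\theta-\theta^\circ)\cdot\bigl(f(\theta)-f(\theta^\circ)\bigr)\ge c|\theta-\theta^\circ|^2,\qquad f\in\{g^p,d^p\}.\tag{9}$$

Let $\hat\theta$ maximize $(1-K\varepsilon)\sum_wp_w\log(\theta\Phi)_w+\varepsilon\sum_l\log\theta_l$ on the simplex. Then $d^p(\hat\theta)=0$, and by (9), $\hat\theta$ is uniformly Lipschitz in $p$. Write $\hat\nu_l=\varepsilon/\hat\theta_l$. For any $\theta^\circ$ in the simplex, $(\theta^\circ-\hat\theta)\cdot g^p(\hat\theta)=(\hat\theta-\theta^\circ)\cdot\hat\nu\le K\varepsilon$. Hence (9) gives

$$|\hat\theta-\theta^\circ|\le C\bigl(|g^p(\theta^\circ)|+\sqrt\varepsilon\bigr).\tag{10}$$

We use the abbreviations

$$\xi=\theta-\hat\theta,\qquad \Lambda=\operatorname{diag}\hat\theta,\qquad I_{kl}=(a_ka_l)^p(\hat\theta),\qquad L=\mathrm{KL}(\hat\theta\|\theta).$$

Since $\hat\theta\cdot d=-\xi\cdot d$, one step changes $L$ by

$$L'-L=\rho\,\xi\cdot d+O(\rho^2).\tag{11}$$

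The symbol $\mathbb E$ averages over the run and over a uniform $t\le T$, with $(\theta,\theta',w,\rho)=(\theta_{t-1},\theta_t,w_t,\rho_t)$. Let $\bar\theta=\mathbb E\theta$ and $\bar\nu=\mathbb E\nu$. The document's contributions to $R$ and $F$ are

$$R^\circ_{kv}=\mathbb E\,\theta_k\Bigl(\frac{1\{w=v\}}{(\theta\Phi)_v}-a_k\Bigr),\qquad F^\circ_{kl}=\mathbb E\,\theta_k(a_l-a_k).$$

**Lemma A.1.** *Under (S0), (S1) or (S2):*

*(a) $\mathbb E|\xi|^2+|\bar\nu-\hat\nu|^2=O(\sigma)$.*

*(b) Both $a^p(\bar\theta)-\mathbf 1$ and $R^\circ_k-\bar\theta_k\bigl(p/(\bar\theta\Phi)-\mathbf 1\bigr)$ are $O(|\bar\nu|+\sigma)$.*

*(c) $F^\circ_{kl}=\varepsilon-\bar\theta_k\bar\nu_l+O(\sigma)$.*

*(d) Fix $u>0$. If $\hat\theta_l>u$, then $\bar\nu_l=\hat\nu_l+o(\sigma)$. If $\min\hat\theta>u$, the remainder in (c) is $\frac12\bar\rho\,\hat\theta_k(I_{ll}-I_{kl})+o(\sigma)$.*

Parts (a)–(c) hold uniformly up to the boundary of the simplex.

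*Proof.* In (S0), $\theta=\hat\theta$ and the claims follow from $d^p(\hat\theta)=0$. Otherwise, let $p+e$ be the conditional law of $w_t$ given the past. In (S1), $e=0$. In (S2), $p+e$ is the empirical law of a random subset of $n-t+1$ tokens. Thus $\mathbb Ee=0$ and $\mathbb E|e|^2=O(\log n/n)$, which is $o(\sigma)$ by (4).

*Telescoping.* The weights $1/\rho_t$ are nondecreasing. For any $\psi$ with oscillation $O(\log n)$ on $\{\min\theta\ge\varepsilon\}$, summation by parts and (4) give

$$\Bigl|\mathbb E\frac{\psi(\theta')-\psi(\theta)}{\rho}\Bigr|\le\frac{\operatorname{osc}\psi}{T\rho_T}=o(\sigma).\tag{12}$$

Taking $\psi=\log\theta_l$ and $\psi=\theta_k$, we get

$$\mathbb Ed_l=\tfrac12\mathbb E\rho d_l^2+o(\sigma)=O(\sigma),\qquad \mathbb E\theta_kg_k=-\varepsilon+o(\sigma).\tag{13}$$

*Moments.* By (9) and (13),

$$c\,\mathbb E|\xi|^2\le-\mathbb E\,\xi\cdot d+C\,\mathbb E|\xi||e|\le C\sigma+C\,\mathbb E|\xi||e|.$$

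So $\mathbb E|\xi|^2=O(\sigma)$ and $\mathbb E|\xi||e|=o(\sigma)$.

Next, $|\xi|^2/2\le L\le C|\xi|\log n$. The lower bound is Pinsker's inequality. For the upper bound, the term $\hat\theta_l\log(\hat\theta_l/\theta_l)$ is at most $2|\xi_l|$ if $\theta_l\ge\hat\theta_l/2$, and at most $2|\xi_l|\log(1/\varepsilon)$ otherwise.

Apply (12) to $\psi=L-\log(1+L)$. Its first derivative in $L$ lies between $c|\xi|^2$ and $C|\xi|\min(\log n,1/|\xi|)$, and its second derivative is at most 1. By (9) and (11),

$$c\,\mathbb E|\xi|^4\le o(\sigma)+C\,\mathbb E|\xi||e|+C\log n\;\mathbb E\rho|\xi|+C\,\mathbb E\rho^3=o(\sigma).\tag{14}$$

The last step uses Cauchy–Schwarz and (4).

*Parts (a)–(c).* Let $\Gamma(\theta,w)$ have two bounded derivatives in $\theta$. Since $\mathbb Ee=0$, replacing $\Gamma$ by $\Gamma^p$ under $\mathbb E$ costs $O(\mathbb E|\xi||e|)$. Taylor's formula then gives

$$\mathbb E\,\Gamma=\Gamma^p(\bar\theta)+O\bigl(\mathbb E|\xi|^2+\mathbb E|\xi||e|\bigr).\tag{15}$$

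With $\Gamma=g$ and (13), this yields $g^p(\bar\theta)+\bar\nu=O(\sigma)$. That completes (a) and proves the first half of (b). The second half is (15) applied to the integrand of $R^\circ$. By (13),

$$(1-K\varepsilon)F^\circ_{kl}=\varepsilon-\bar\theta_k\bar\nu_l+\bar\theta_k\mathbb Ed_l+\mathbb E(\theta_k-\bar\theta_k)g_l+o(\sigma).\tag{16}$$

The third and fourth terms on the right are $O(\sigma)$, by (13) and (15). This proves (c).

*Part (d).* By (14), $|\xi|>u/2$ has probability $o(\sigma)$. Off that event, $|\nu_l-\hat\nu_l|\le2\varepsilon|\xi|/u^2$. Since $\nu_l\le1$, the first claim follows.

Now let $\min\hat\theta>u$. Then $d=a(\hat\theta,w)-\mathbf 1+O(|\xi|+\varepsilon)$, and $\hat\theta I=a^p(\hat\theta)=\mathbf 1+O(\varepsilon)$. Therefore

$$\mathbb E\rho\,d_kd_l=\bar\rho\,(I_{kl}-1)+o(\sigma).\tag{17}$$

Also, $\theta_ld^p_l(\theta)=-(\xi I\Lambda)_l+O(\varepsilon|\xi|+|\xi|^2)$. Let $\Sigma$ be the covariance of $\theta$ under $\mathbb E$, and apply (12) to $(\theta_k-\bar\theta_k)(\theta_l-\bar\theta_l)$. The cubic remainders are $o(\sigma)$ by (14), so

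$$\Lambda I\Sigma+\Sigma I\Lambda=\bar\rho\,(\Lambda I\Lambda-\hat\theta^{\top}\hat\theta)+o(\sigma).$$

The operator on the left has a bounded inverse, because $\Lambda I$ is similar to $\Lambda^{1/2}I\Lambda^{1/2}$. Substitution shows that

$$\Sigma=\tfrac12\bar\rho\,(\Lambda-\hat\theta^\top\hat\theta)+o(\sigma).\tag{18}$$

Up to $o(\sigma)$, the fourth term in (16) is thus $-(\Sigma I)_{kl}=-\frac12\bar\rho\,\hat\theta_k(I_{kl}-1)$. By (13) and (17), the third is $\frac12\bar\rho\,\hat\theta_k(I_{ll}-1)$. Adding them proves (d). ∎

Under (S3), the bound (12) is too weak, and we follow the run in time instead.

**Lemma A.2.** *Assume (S3), fix $u>0$, and redefine $\bar\nu_l=\hat\nu_l$ whenever $\hat\theta_l>u$.*

1. *If $\min\hat\theta>u$, then (a)–(d) hold for large $n$. The constants in (a)–(c) do not depend on $u$.*
2. *Let $K=2$, let $u$ and $|\Phi-\Phi^*|$ be small enough, and suppose that $\hat\theta_1\le u$. Redefine $\bar\nu_1=\max(-\mathbb Eg_1,0)$. Then (a) holds with $o(1)$ on the right, (b) holds, and (c) holds with an extra error $O(u+o(1))\,\bar\nu_1$.*

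*Proof of 1.* We use a standard fact about linear recursions, going back to Chung [8]. Suppose that

$$x_t=(\mathrm{Id}-\rho_t\mathcal A)x_{t-1}+\rho_t^{i+1}(v+o(1)),$$

where $\mathcal A$ has positive spectrum. Then $x_t=\rho_t^i(\mathcal A^{-1}v+o(1))$, and likewise for scalar upper bounds. This follows on dividing by $\rho_t^i$, because $\rho_{t-1}/\rho_t=1+o(\rho_t)$. In this proof, limits as $t\to\infty$ are uniform in $n\ge t$. In particular, $\varepsilon=o(\rho_t)$.

Put $U=e^L-1$. For $\min\hat\theta>u$, the quantity $(1+U)|\xi|^2$ is comparable to $U$. By (11), $U'-U=(1+U)(\rho\,\xi\cdot d+O(\rho^2))$. Hence (9) gives

$$E(U'\mid\theta)\le(1-c\rho+C\rho^2)U+C\rho^2,$$

$$E(U'^2\mid\theta)\le(1-c\rho+C\rho^2)U^2+C\rho^2U+C\rho^4.$$

So $E|\xi_t|^2=O(\rho_t)$ and $E|\xi_t|^4=O(\rho_t^2)$. The matrix $\Sigma_t=E\xi_t^\top\xi_t$ then obeys

$$\Sigma_t=\Sigma_{t-1}-\rho_t(\Lambda I\Sigma_{t-1}+\Sigma_{t-1}I\Lambda)+\rho_t^2\bigl(\Lambda I\Lambda-\hat\theta^\top\hat\theta+o(1)\bigr).$$

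Therefore $\Sigma_t=\frac12\rho_t(\Lambda-\hat\theta^\top\hat\theta+o(1))$.

Expanding the mean update to second order gives

$$E\xi_t-E\xi_{t-1}=\rho_t\bigl(-E\xi_{t-1}I\Lambda+\rho_t(v+o(1))\bigr),$$

where $v$ is bounded and independent of $t$. By the recursion fact, the bracket is $o(\rho_t)$. This says that $E\theta_lg_l=o(\rho_t)$ at step $t$, for every $l$. Now write $\theta_k=(\hat\theta_k/\hat\theta_l)(\theta_l-\xi_l)+\xi_k$. We obtain

$$E\theta_k(g_l-g_k)=\frac{\hat\theta_k}{\hat\theta_l}(\Sigma_tI)_{ll}-(\Sigma_tI)_{kl}+o(\rho_t)=\tfrac12\rho_t\hat\theta_k(I_{ll}-I_{kl})+o(\rho_t).$$

Averaging over $t\le n$ gives (d), (c), and $\mathbb E|\xi|^2\le\bar\rho/2+o(\sigma)$. Finally, $\mathbb Ea_l-1=\sum_kF^\circ_{kl}=O(\sigma)$, so (b) follows from (15).

*Proof of 2.* Regard $g_1^p$ as a function of $\theta_1$. It is convex. Its slope at $\hat\theta_1$ is $-J_0$, where $J_0=(1-2\varepsilon)(I_{11}-I_{12})$. By (10), $\hat\nu_1$ is small and $J_0$ is close to $\chi^2(\phi_1^*\|\phi_2^*)>0$.

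Let $y=\hat\theta_1/\theta_1$ and $h=J_0\hat\theta_1+\hat\nu_1\le1/2$. Convexity gives

$$y\,d_1^p\ge J_0\hat\theta_1(y-1)+\hat\nu_1y(y-1)\ge h(y-1).$$

So $v_t=Ey_t-1$ satisfies

$$v_t\le(1-h\rho_t+C_0\rho_t^2)\,v_{t-1}+C_0\rho_t^2.$$

We claim that $v_t\le2C_0\rho_t/h$. Fix a large constant $A$. Since $\kappa>1/2$, we can choose $t_0$ with $C_0\sum_{i>t_0}\rho_i^2\le e^{-2A}/2$. There are three ranges of $t$.

- For $t\le t_0$ and $u$ small, $y_t\le1/2$ surely, so $v_t\le-1/2$.
- After that, while $h\sum_{i\le t}\rho_i\le A$, induction gives $v_t\le-e^{-2A}/2+C_0\sum_{i>t_0}\rho_i^2\le0$.
- Later, $h\ge cAt^{\kappa-1}$. For large $A$ this implies $C_0\rho_t\le h/4$ and $\rho_{t-1}/\rho_t\le1+h\rho_t/4$. The claimed bound then passes from $t-1$ to $t$.

Thus $\hat\theta_1v_t\le C\rho_t$. Since $\xi_1+\hat\theta_1(y-1)=\xi_1^2/\theta_1\ge0$, the mean $x_t=E\xi_{t,1}$ is at least $-C\rho_t$. Let $X$ be the time average of $\max(x_t,0)$. Then $X\le\mathbb E\xi_1+C\sigma$.

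Using $\log y\le y-1$ in the first term of $L$, we have

$$EL_t\le C\rho_t+x_t+C\log n\;E|\xi_t|^2.$$

By (9), (11) and summation by parts, with $1/\rho_0:=0$,

$$c\,\mathbb E|\xi|^2\le C\sigma+\frac1n\sum_{t\le n}\Bigl(\frac1{\rho_t}-\frac1{\rho_{t-1}}\Bigr)EL_{t-1}.$$

The terms with $t\le n^{1-\kappa}$ contribute $O(n^{\kappa(1-\kappa)-1}\log n)=o(\sigma)$. The remaining weights are $O(n^{-(1-\kappa)^2})$. Hence $\mathbb E|\xi|^2\le C\sigma+o(X)$, and

$$-\mathbb Eg_1=\hat\nu_1+J_0\mathbb E\xi_1+O(\mathbb E|\xi|^2)\ge cX-C\sigma.$$

It follows that $\mathbb Eg_1=-\bar\nu_1+O(\sigma)$ and $\mathbb E|\xi|^2\le C\sigma+o(\bar\nu_1)$. This gives the stated form of (a).

Part (b) follows from (15) and $\bar\theta\cdot a^p(\bar\theta)=1$. For (c), use $\bar\theta_1\le u+o(1)$ together with

$$F^\circ_{21}=\mathbb Ea_1-1,\qquad F^\circ_{12}=\bar\theta_1(a_2^p-a_1^p)(\bar\theta)+O(\mathbb E|\xi|^2).\qquad∎$$

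*Proof of Theorem 3.1.* By (10), $\hat\theta=\theta^*M+o(1)$ uniformly, and the entries of $\theta^*M$ are bounded below. Apply (d) and average over documents. ∎

## Appendix B: Lyapunov Function

### B.1 Coordinates and Mean Dynamics

Give $K\times W$ matrices the inner product

$$\langle X,X'\rangle=\sum_{kw}\pi_kX_{kw}X'_{kw}/\phi^*_{kw}.$$

Decompose the error as

$$z=\Phi^*-\Phi=m\Phi^*+Y.$$

Here $m$ is $K\times K$ with zero row sums, and $Y$ is orthogonal to all matrices $m'\Phi^*$ of that form. We write $\langle m,m'\rangle=\langle m\Phi^*,m'\Phi^*\rangle$ and $m:F=\sum_{k\ne l}m_{kl}F_{kl}$. With $M=(\mathrm{Id}-m)^{-1}$, we have $p^*=\theta^*M(\Phi+Y)$. Finally, let $\zeta_k=S_k-\pi_k$.

We work in the region $|z|+|\zeta|\le r$, using a cutoff $u\le1/4$ that is chosen later. There are two kinds of small quantity:

- $o_n(1)$ tends to zero uniformly as $n\to\infty$, provided that $u$ is bounded below.
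- $o(1)$ can be made uniformly as small as we wish by choosing first $r$ small and then $n$ large. The choice of $r$ never depends on the target accuracy $\delta$.

By (10) and (a), both $\hat\theta$ and $\bar\theta$ equal $\theta^*+O(|z|)+o_n(1)$. Hence $H_k=\pi_k+O(|z|)+o_n(1)$, and

$$\dot\zeta=-\zeta+O(|z|)+o_n(1).\tag{19}$$

For $k\ne l$, define

$$\tilde\nu_l=\bar\nu_l1\{\hat\theta_l\le u\},\qquad \Pi_{kl}=E\,\bar\theta_k\tilde\nu_l\ge0,\qquad \Omega_{kl}=E\bigl[\hat\theta_k/\hat\theta_l;\ \hat\theta_l>u\bigr].$$

The matrix $\Pi$ is the outward push of the documents that press against a face of the fitted simplex. Its total $|\Pi|=\sum_{k\ne l}\Pi_{kl}$ is comparable to $E|\tilde\nu|$. Put

$$\mathcal E=|Y|+|\Pi|+\sigma.$$

Each choice of $u$ below has $\varepsilon\Omega_{kl}=O(\sigma)$. By (d), this gives $E|\bar\nu|=O(|\Pi|+\sigma)$.

To estimate $F$, use (d) on the documents with $\min\theta^*\ge x$, and use (c) on the others. The probability of the others tends to zero with $x$. We obtain

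$$F_{kl}=\tfrac12\bar\rho\,b_{kl}+\varepsilon(1-\Omega_{kl})-\Pi_{kl}+o(\mathcal E).\tag{20}$$

Under (S3) with $K=2$, only case (i) occurs, by Proposition 6.1. There $u\to0$ with $r$, so the extra error in Lemma A.2 is $o(|\Pi|)$.

Next we estimate $R$. For a positive vector $q$, let

$$\Delta=\operatorname{diag}(1/q),\qquad J=\Phi\Delta\Phi^\top,\qquad Q=\Delta-\Delta\Phi^\top J^{-1}\Phi\Delta.$$

The matrix $Q$ is positive semidefinite, and its kernel is the row space of $\Phi$. Take $q=\bar\theta\Phi$. By (b), $(p-q)\Delta\Phi^\top=a^p(\bar\theta)-\mathbf 1=O(|\bar\nu|+\sigma)$. Consequently

$$R^\circ_k=\bar\theta_k\,(p-p^*+\theta^*MY)\,Q+O(|\bar\nu|+\sigma).$$

The term in $p-p^*$ is absent in (S3). In the other schemes, replace $\bar\theta$ in that term, including inside $Q$, by the value of $\hat\theta$ at $p^*$. The result has mean zero, up to the discarded documents. The replacement costs $O(E[(\sqrt\sigma+|p-p^*|)\,|p-p^*|])=O(\sigma)$. Writing $Q^*$ for $Q$ at $(p^*,\Phi^*)$, we get

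$$R_k=E\bigl[\theta^*_k\,\theta^*YQ^*\bigr]+o(|Y|)+O(|\Pi|+\sigma).\tag{21}$$

In particular, $|R|=O(\mathcal E)$.

The form $E[(\theta^*Y)Q^*(\theta^*Y)^\top]$ is positive definite in $Y$. Indeed, if it vanishes, the rows of $Y$ lie in the row space of $\Phi^*$. They also sum to zero, so $Y=m'\Phi^*$ with $m'$ having zero row sums. Orthogonality then forces $Y=0$.

By (6), $\langle X,\dot z\rangle=-\sum_{kw}X_{kw}R_{kw}+|X|\,o(\mathcal E)$. Take $X=v\Phi^*$, where $v$ has zero row sums, and then take $X=Y$. Using (21), we find $c_2>0$ such that

$$\langle v,\dot m\rangle=-v:F+|v|\,o(\mathcal E),\qquad \frac{d}{dt}|Y|\le-c_2|Y|+C(|\Pi|+\sigma).\tag{22}$$

Time derivatives are taken from the right. At $Y=0$, the second bound follows from $|\dot z|=O(\mathcal E)$.

### B.2 The Consistent Case

Assume that all $G_{kl}>0$, and restrict to $|z|\ge\delta$ for a fixed $\delta>0$. For large $n$ we then have $|\hat\theta-\theta^*|\le C_1|z|$.

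*The cutoff.* If $\lambda=\infty$, take $u=|z|^2$. Then $\varepsilon\Omega_{kl}=o(\sigma)$.

If $\lambda<\infty$, all $\omega_{kl}$ are finite, so each $1/\theta_l^*$ is integrable. Hence $P=\mu(\min\theta^*\le2C_1|z|)$ is $o(|z|)$. Take $u=|z|^2+\sqrt{P|z|}$. The documents counted by $P$ contribute at most $P/u=o(1)$ to $\Omega_{kl}$. On the others, $\hat\theta_l\ge\theta_l^*/2>u$. Dominated convergence gives $\Omega_{kl}=1+\omega_{kl}+o(1)$.

In both cases $u=o(|z|)$ and $u\ge\delta^2$, and (20) becomes

$$F=\sigma G-\Pi+o(\mathcal E).\tag{23}$$

*The boundary term.* We have $a^p(\hat\theta)-\mathbf 1=-\hat\nu+O(\varepsilon)=-\tilde\nu+o_n(1)$. The left side also equals $(p-q)\Delta\Phi^\top$ at $q=\hat\theta\Phi$. With $J$ evaluated at this $q$,

$$\theta^*M-\hat\theta=-\tilde\nu J^{-1}+O(|Y|)+o_n(1).\tag{24}$$

In particular, $|\tilde\nu|\le C|z|$. Since $\tilde\nu=0$ unless $\min\theta^*\le u+C_1|z|$, we get $|\Pi|=o(|z|)$.

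On the event $\hat\theta_l\le u$,

$$\sum_{k\ne l}\bar\theta_km_{kl}=(\theta^*M)_l-\theta_l^*+o(|z|)\le(\theta^*M-\hat\theta)_l+o(|z|).$$

Multiply by $\tilde\nu_l$, sum over $l$, and use (24). Dropping the nonpositive term $-\tilde\nu J^{-1}\tilde\nu^\top$ and taking expectations gives

$$m:\Pi\le\bigl(C|Y|+o(|z|)\bigr)|\Pi|\le|z|\,o(\mathcal E).\tag{25}$$

So, to leading order, the boundary term never pushes $m$ away from zero.

*The function.* Let $v_0$ have off-diagonal entries 1 and zero row sums. For a small constant $c_1$, fixed before $r$, define

$$N=\sqrt{|m|^2+c_1^4|Y|^2},\qquad V=N-c_1\langle v_0,m\rangle+c_1^2|Y|.$$

Then $c_1^2|z|/2\le N/2\le V\le C|z|$ and $c_1^4|Y|/N\le c_1^2$. Combining (22), (23) and (25),

$$\dot V\le-\sigma\Bigl(\frac{m:G}{N}-Cc_1\Bigr)-(c_1-Cc_1^2)|\Pi|-c_1^2c_2|Y|+o(\mathcal E).\tag{26}$$

There are three cases.

1. Suppose $|Y|\le|m|$ and all off-diagonal $m_{kl}\ge-c_1|m|$. Then $N\le2|m|$ and $m:G\ge(c-Cc_1)|m|$. For small $c_1$, the first three terms of (26) are all negative, and together they dominate the error.
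2. Suppose $|Y|>|m|$. Then $|Y|\ge\delta/2$. Since $\sigma\to0$, the second and third terms dominate the rest.
3. Suppose $|Y|\le|m|$ and some off-diagonal $m_{kl}<-c_1|m|$. For small $r$, we have $M_{kl}\le-c_1\delta/4$. The law $\mu$ charges every neighborhood of vertex $k$, so the negative part of $(\theta^*M)_l$ has mean at least $c(\delta)>0$. Since $\hat\theta_l\ge0$, (24) gives $|\Pi|+|Y|\ge c'(\delta)>0$. The second and third terms again dominate.

In every case, $\dot V\le-c\sigma$ for large $n$.

Finally, put $\mathcal V=\max\{V,c_1^3|\zeta|\}$, which is comparable to $|S-S^*|$. Suppose $\mathcal V\ge\delta'$. If $V$ attains the maximum, then $|z|\ge\delta'/C$, and the bound just proved applies. If $c_1^3|\zeta|$ attains it, then $|z|\le2c_1|\zeta|$, and (19) gives $\frac d{dt}|\zeta|\le-|\zeta|/2$ for large $n$. So $\mathcal V$ has the properties used in Section 5.

### B.3 The Inconsistent Case

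Assume that $G_{kl}<0$ for one pair $(k,l)$. If $\lambda=\infty$, take $u=1/4$. Otherwise, use monotone convergence to fix $u$ so small that

$$\lambda b_{kl}/2+\alpha\bigl(1-E[\theta_k^*/\theta_l^*;\ \theta_l^*>2u]\bigr)<0.$$

The expectation here is at most $\Omega_{kl}+o(1)$, and every entry of $\Omega$ is at most $1/u$. For either range of $\lambda$, (20) gives

$$F_{kl}\le-c\sigma+o(\mathcal E),\qquad v_0:F\le C\sigma-|\Pi|+o(\mathcal E).$$

Let $v_1$ have entry 1 at $(k,l)$, entry $-1$ at $(k,k)$, and zeros elsewhere. Define

$$\Psi=\langle v_1+c_1v_0,m\rangle-c_1^2|Y|.$$

By (22),

$$\dot\Psi\ge(c-Cc_1)\sigma+(c_1-Cc_1^2)|\Pi|+c_1^2c_2|Y|-o(\mathcal E).$$

Choose $c_1$ small, then $r$ small, then $n$ large. The right side is then at least $c\sigma/2$ throughout the region, including at $z=0$. This completes the proof of Theorem 5.1. ∎
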